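# SGD: The Role of Batch-size and Regularization in ReLU Networks and Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kale, Sekhari and Sridharan (2021) used specially built losses to separate stochastic gradient descent (SGD) from full-batch gradient descent (GD) and from regularized empirical risk minimization (RERM). They asked whether such separations occur in practical architectures. We prove them for standard models on Gaussian and Gaussian mixture data.

1. For a fully connected two-layer ReLU network with logistic loss, the sample complexity can be proportional to the batch size. In particular, one-pass SGD can have test error $O(1/n)$ while GD has test error at least $0.43$. When the hidden layer is trained, this holds for every step size and every number of epochs. When both layers are trained, it holds for a wide range of step sizes and exponentially many steps.
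2. On the same task, every global minimizer of the training loss with weight decay fails, at every regularization strength.
3. In well-specified Gaussian linear regression, SGD can learn with a dimension-free number of samples while every regularizer needs $\Omega(\sqrt d)$. Far below that sample size, every learner that returns a good linear predictor has an enormous training loss.

## 1 Introduction

A learner receives a sample $S$ of $n$ independent examples and wants to minimize the population loss
$$F(w)=\mathbb E_{(x,y)}[f(w;x,y)].$$
It can take gradient steps on small batches, take gradient steps on the training loss $F_S$, or minimize $F_S$ plus a regularizer. We ask whether this choice can decide between learning and not learning when the model and the loss are ordinary ones.

**Batch-size and Generalization.** Large batches often give worse test error (Keskar et al., 2017). Later experiments found that longer training, tuning or explicit regularization can close much of the gap (Hoffer et al., 2017; Shallue et al., 2019; Geiping et al., 2022). Kale et al. (2021) constructed a problem where no step size or stopping time closes it: SGD has excess risk $O(n^{-1/2})$ and GD has excess risk $\widetilde\Omega(n^{-5/12})$. Their loss contains kinks placed to trap GD. They left open a lower bound for GD on architectures such as fully connected networks.

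**Implicit Regularization.** The same paper shows that every regularizer fails on some problem that SGD learns. The construction relies on nonconvex individual losses with a convex mean. It leaves open whether regularization can always match SGD in the models for which implicit regularization was proposed, starting with least squares.

### 1.1 Our Contributions

1. **A batch can be worth only one example.** Section 3 studies a ReLU network on a mixture of four Gaussians with a parameter $\gamma$. One pass with batch size $b$ achieves error $O(b/(\gamma n))$. Conversely, for $b$ above an absolute constant, $\Omega(b/\gamma)$ samples are necessary, even with many epochs and with hyperparameters tuned on the true test error.
2. **Weight decay does not replace small batches.** Section 4 shows that the entire weight decay path of this network has error at least $0.43$.
3. **No regularizer matches SGD in least squares.** Section 4 also gives a dimension-free versus $\Theta(\sqrt d)$ separation between SGD and the best RERM. It allows arbitrary regularizers, sample-dependent regularization parameters, and any parametrization of linear predictors.

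### 1.2 Preliminaries

Logarithms are natural, and $C$ is a sufficiently large absolute constant.

**Network.** Let $\sigma(u)=\max\{u,0\}$, with $\sigma'(0)=0$. We train
$$h(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle)$$
with the loss $\log(1+e^{-yh(x)})$. The test error is $\mathrm{err}(h)=\Pr(yh(x)\le0)$. We initialize $a_j=s_j$ and $w_j=\tau\omega_j$, where the signs $s_j$ are uniform and $\omega_j\sim\mathcal N(0,I_d/d)$, all independently. The usual scale is $\tau=1$.

**Mini-batch SGD.** The batch size $b$ divides $n$, and each epoch partitions $S$ into batches of size $b$. The first batch $B_0$ consists of the first $b$ examples. The partitions are otherwise arbitrary. The trained parameters $\vartheta$ follow
$$\vartheta^{t+1}=\vartheta^t-\eta_t\nabla F_{B_t}(\vartheta^t)+\beta(\vartheta^t-\vartheta^{t-1}),\qquad \vartheta^{-1}=\vartheta^0. \tag{1}$$
We write $h^t$ for the network after $t$ steps. GD is the case $b=n$.

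A *run* uses any $\tau\in(0,1]$, any $\beta\in[0,0.99]$ and any step sizes $\eta_0\ge\eta_1\ge\dots>0$, in one of two modes:

- **(i)** Only the hidden layer is trained. There is no limit on $\eta_0$ or on the number of steps.
- **(ii)** Both layers are trained, with $\eta_0\le d^{-3/5}$, for at most $\exp(d^{2/5})$ steps.

For the data below, a step of size about $b/d$ already changes the margins of its batch by a constant. Mode (ii) therefore goes far beyond small steps.

**Data.** Fix $\gamma\in(0,1]$ and let $\rho=d^{3/4}$. Define
$$v_{\rm s}=e_1,\qquad v_{\rm w}=\gamma\Big(-\tfrac12e_1+\tfrac{\sqrt3}2e_2\Big),$$
so that $\|v_{\rm s}\|^2=1$, $\langle v_{\rm s},v_{\rm w}\rangle=-\gamma/2$ and $\|v_{\rm w}\|^2=\gamma^2$. An example is
$$x=\sqrt\rho\,y\,v+\xi. \tag{2}$$
Here $y,v,\xi$ are independent, $y$ is a uniform sign and $\xi\sim\mathcal N(0,I_d)$. The example is *strong* ($v=v_{\rm s}$) with probability $0.1$ and *weak* ($v=v_{\rm w}$) otherwise. The linear classifier $\frac12e_1+\frac{\sqrt3}2e_2$ has error at most $e^{-\rho\gamma^2/8}$.

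Theorems 1–3 assume
$$n\ge2,\qquad m\ge C\gamma^{-2}\log^2n,\qquad d\ge(mn)^{15}. \tag{3}$$
We have not optimized the constants or the exponent.

## 2 Related Work

For convex Lipschitz losses, Amir, Koren and Livni (2021) and Amir, Carmon, Koren and Livni (2021) show that full-batch methods need more iterations than SGD. Livni (2024) and Burla and Livni (2026) prove overfitting for GD and ERM in low dimension. These results use constructed losses. In their setting, tuned GD (Bassily et al., 2020) and Euclidean RERM (Shalev-Shwartz et al., 2009) still have the sample complexity of SGD.

For networks, Kale et al. (2021) exhibit a bad empirical minimizer of a diagonal network in exponential dimension. Benefits of gradient noise are known for quadratically parametrized linear models (HaoChen et al., 2021; Pesme et al., 2021). In the opposite direction, GD can beat one-pass SGD on single-index models (Kovačević et al., 2026). We know of no earlier batch-size separation for a fully connected ReLU network that covers all step sizes and stopping times.

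Our network proofs borrow from the study of benign and harmful overfitting. We expand the weights in the training points and track neurons that stay active, as in Cao et al. (2022) and Kou et al. (2023). That nearly orthogonal examples receive comparable weights is known for small steps and for margin maximizers (Chatterji and Long, 2021; Frei et al., 2023). We need a comparison that survives arbitrarily large steps and mini-batches. The conflict between large and small examples resembles the construction of Long and Servedio (2010). Our upper bound combines a perceptron argument with stability of activations, in the spirit of Ji and Telgarsky (2020).

For least squares, Zou et al. (2021) compare SGD with ridge regression, and Wu et al. (2025) show that GD can be polynomially worse than SGD. Kobak et al. (2020) observe that many noise directions can shrink an estimator too much. Dauber et al. (2020) and Vardi and Shamir (2021) give settings where gradient methods are not described by a regularizer. Our claim is that no regularizer learns at all. Koren et al. (2022) show that SGD *can* generalize with a large training loss, and in our example every successful learner *must* do so. The inequality behind this is a fingerprinting argument (Dwork et al., 2015; Attias et al., 2024).

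## 3 Large-batch vs Small-batch SGD in ReLU Networks

One pass succeeds once the number of batches is large compared with $1/\gamma$.

**Theorem 1.** *Assume (3). Make one pass over $S$ in its given order, in either mode, with batch size $b$, $\tau=1$, $\beta=0$ and $\eta_t=25\log n/(\gamma\rho)$. Let $\hat h$ be uniform among $h^0,\dots,h^{n/b-1}$. Then*
$$\mathbb E[\mathrm{err}(\hat h)]\le\frac{41\,b}{\gamma n}.$$

Our main result is that further epochs and tuning cannot make up for having too few batches.

**Theorem 2.** *There is an absolute constant $c_0\in(0,1/100]$ with the following property. Assume (3), $b\ge C$ and $n\le c_0b/\gamma$. With probability at least $0.9$ over $S$ and $(s_j,\omega_j)_{j\le m}$, every iterate $h$ of every run with batch size $b$ satisfies*
$$\mathrm{err}(h)\ge0.43.$$
*The same bound holds for every weighted average of the parameters along a run.*

A single event covers all runs. The step sizes, momentum, initialization scale and stopping time may thus be chosen with knowledge of the distribution. Within the range (3), and for $b\ge C$, the sample complexity of reaching a small constant error is $\Theta(b/\gamma)$. Two choices of $\gamma$ give the following.

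**Corollary 1.** *Assume (3) and $n\ge C$.*

*(a) For $\gamma=c_0$, SGD with batch size one has expected error $O(1/n)$. With probability at least $0.9$, every run of GD has error at least $0.43$ at all times.*

*(b) Let $\epsilon\in(0,1)$ and $\gamma=41/(\epsilon n)\le1$. Batch size one has expected error at most $\epsilon$. The conclusion of Theorem 2 holds for each batch size $b\ge\max\{C,41/(c_0\epsilon)\}$.*

In part (b), a batch size independent of $n$ and $d$ is enough to prevent learning. The proofs are in Appendix B, and we sketch them here.

An update on one example has two effects. Through the noise $\xi$, it changes that example's margin by about $\eta d/b$. Through the signal, it changes other margins by at most about $\eta\rho/b$. Since $d\gg n\rho$, the training loss mostly measures the first effect, while the test error depends on the second.

One-pass SGD never revisits an example, so the first effect never enters its gradients. It keeps updating on weak examples until new weak examples are classified correctly. This takes about $1/\gamma$ batches.

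Repeated visits do not continue this process, because they see the example's inflated margin. We show that a run has a single scale $K$ with two properties. The average training example accumulates weight $O(K)$ in the network. Many strong examples of the first batch accumulate weight $\Omega(K)$. With large steps they receive this weight at once, and with small steps they receive it over many epochs.

A weak test point therefore gains $O(\gamma^2nK)$ from the weak examples and loses $\Omega(\gamma bK)$ from the strong ones, in the same units. If $n\le c_0b/\gamma$, training the hidden layer never improves its margin.

## 4 Regularized ERM vs SGD

### 4.1 Weight Decay in ReLU Networks

The standard explicit regularizer fails on the same task, even when its objective is minimized exactly.

**Theorem 3.** *Assume (3), $\gamma\le1/100$ and $m>n\ge C$. With probability at least $0.9$, for every $\lambda>0$, every global minimizer of*
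$$F_S+\frac\lambda2\sum_{j=1}^m\big(a_j^2+\|w_j\|^2\big)$$
*has test error at least $0.43$.*

Here too the examples of a class receive nearly equal weights, so the strong ones dominate. The proof is in Appendix C.1.

**Remark 1.** For wide networks, unrestricted regularizers can imitate other learners by memorization. Consider a finite set of inputs on a sphere and networks with biases. Let $A$ map each set $S$ of $n$ examples with distinct inputs to a network of width $m$. Form $h_S$ by adding $n$ neurons to $A(S)$, the $i$th of which outputs $My_i$ on $x_i$ and zero on all other inputs. Put $R=0$ on the networks $h_S$ and $R=1$ elsewhere. As $M\to\infty$, $F_S(h_S)\to0$, while $F_S(h_{S'})$ stays bounded away from zero for $S'\ne S$. So for large $M$ the RERM is $h_S$, which agrees with $A(S)$ off the training inputs. To rule out *all* regularizers, we turn to linear predictors.

### 4.2 Arbitrary Regularizers in Least Squares

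Let $\mu\in\mathbb R^d$ be unknown, with $\|\mu\|^2=\sqrt d$. Draw $y\sim\mathcal N(0,1)$ and $x=y\mu+\xi$, with independent $\xi\sim\mathcal N(0,I_d)$. The pair $(x,y)$ is jointly Gaussian, so linear regression is well specified. For the loss $(\langle w,x\rangle-y)^2$,
$$F(w)=(\langle w,\mu\rangle-1)^2+\|w\|^2,\qquad F(0)=1,\qquad \min F=\frac1{1+\sqrt d}.$$

Fix any parameter set $\mathcal W$, any map $w:\mathcal W\to\mathbb R^d$ and any $R:\mathcal W\to\mathbb R$. They may depend on $n$ and $d$. An RERM is a measurable rule returning $\hat w=w(\hat\vartheta)$, where
$$\hat\vartheta\in\operatorname*{argmin}_{\vartheta\in\mathcal W}\ F_S(w(\vartheta))+\lambda R(\vartheta).$$
Both $\lambda\in\mathbb R$ and the tie-breaking may depend on $S$. This includes arbitrary penalties on deep linear networks of any architecture.

**Theorem 4.** *Let $d\ge3$ and $n\ge2$.*

*(a) For every $\mu$, the last iterate of one-pass SGD, started at $0$ with step size $\frac{\log n}{4n(1+\sqrt d)}$, satisfies*
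$$\mathbb E[F(\hat w)]-\min F\le\frac{1+5\log^2n}{n}.$$

*In (b) and (c), expectations also average over $\mu$ uniform on its sphere.*

*(b) Every learner with $\mathbb E[F(\hat w)]\le1/2$ satisfies $\sqrt{\mathbb E[F_S(\hat w)]}\ge\frac{\sqrt d}{8n}-1$.*

*(c) Every RERM satisfies $\mathbb E[F(\hat w)]\ge1-12\,(n/\sqrt d)^{2/3}$.*

For $1\ll n\ll\sqrt d$, SGD is nearly optimal, and no RERM does appreciably better than predicting zero. The reason is that the sample locates $\mu$ only through a very noisy estimate. A predictor with the right scale on new points must overshoot on its own training points. An RERM would rather return a predictor trained on an unrelated sample, whose training loss is $O(1)$. Part (b) also rules out every optimizer that ends with a training loss at most that of the zero predictor. The proof is in Appendix C.2.

The threshold $\sqrt d$ is tight. For centered Gaussian vectors with covariance $\Sigma$, and $n\ge r=\operatorname{tr}\Sigma/\|\Sigma\|$, the sample covariance satisfies $\mathbb E\|\hat\Sigma-\Sigma\|=O(\|\Sigma\|\sqrt{r/n})$ (Koltchinskii and Lounici, 2017). The vector $(d^{-1/4}x,y)$ has $\|\Sigma\|=\Theta(1)$ and $r=O(\sqrt d)$. Hence $F_S$ converges uniformly to $F$ on the ball $\|w\|\le d^{-1/4}$ once $n\gg\sqrt d$. This ball contains the optimum, so ERM over it learns.

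**Scope.** Theorem 2 does not cover increasing step sizes, adaptive methods, weight decay inside the iteration, deeper networks, or joint training outside mode (ii). The task (2) is solved by a linear classifier, and Theorem 1 works in a regime where the network is nearly linear on new points. Whether the same dependence on batch size holds for tasks that require nonlinear features remains open.

## A Preliminaries

Throughout, $O(\cdot)$ hides constants that do not depend on $C$. By (3), we may assume that $m$ exceeds any fixed absolute constant. Write
$$z=yx,\qquad \delta=2d^{-1/4},\qquad g_j(x)=\langle\omega_j,x\rangle,\qquad H(x)=1+\Big|\frac1{\sqrt m}\sum_js_j\sigma(g_j(x))\Big|.$$
Let $H_i=H(x_i)$ and $\bar H=\frac1n\sum_iH_i$. Two examples form a *typical pair* if the following hold.

- **(T1)** Each satisfies $|\|x\|^2/d-1|\le\delta$ and $\sum_jg_j(x)^2\le4m$, and has $|g_j(x)|\le0.001$ for at most $0.002m$ indices $j$.
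- **(T2)** $\langle z,z'\rangle/(\rho\langle v,v'\rangle)\in[0.98,1.02]$. In particular, $|\langle z,z'\rangle|\le\delta d$.
- **(T3)** For each sign $s$, the fraction of indices $j\in[m]$ with $s_j=s$, $g_j(x)>0$ and $g_j(x')>0$ lies in $[0.124,0.126]$.

**Lemma 1.** *Under (3), two independent examples form a typical pair with probability at least $1-10^{-4}n^{-3}$. Moreover, $\mathbb E H(x)\le2$, and for $u\ge0$,*
$$\Pr\Big(H(x)>1+u\ \text{ and }\ \sum_jg_j(x)^2\le4m\Big)\le2e^{-u^2/8}.$$

**Proof.** Condition on $v,v'$. Then $\|x\|^2$ has mean in $[d,d+\rho]$ and variance at most $6d$. The product $\langle z,z'\rangle$ has mean $\rho\langle v,v'\rangle$ and variance at most $3d$, and $|\langle v,v'\rangle|\ge\gamma^2/2$. By Chebyshev's inequality, the norm conditions and (T2) fail with probability $O(\gamma^{-4}d^{-1/2})$.

Fix examples satisfying these conditions. The pairs $(g_j(x),g_j(x'))$ are independent centered Gaussian vectors, with variances in $[1/2,2]$ and correlation at most $2\delta$ in absolute value. Each index has the property in (T3) with probability $1/8+O(\delta)$, and has $|g_j(x)|\le0.001$ with probability below $0.0012$. By Hoeffding's inequality and the chi-squared tail bound, the remaining conditions fail with probability $e^{-\Omega(m)}$. The first claim now follows from (3).

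Next, $\mathbb E(H-1)^2=\mathbb E\|x\|^2/(2d)\le1$. The tail bound is Hoeffding's inequality for the signs $s_j$. ∎

Let $\mathcal E_0$ be the event that all pairs of training examples are typical. Then $\Pr(\mathcal E_0)\ge1-10^{-4}/n$.

Call a test example *regular* if it forms a typical pair with every training example. Let $\mathcal E_1$ be the event that, given the sample and initialization, a test example is regular with probability at least $0.99$. A union bound and Markov's inequality give $\Pr(\mathcal E_1)\ge0.99$.

## B Missing Proofs from Section 3

### B.1 Supporting technical results

Fix a run and assume $\mathcal E_0$. Everything in this subsection is deterministic. Define
$$\theta_t=\frac{\eta_td}{b},\qquad p_i^t=\frac1{1+e^{y_ih^t(x_i)}},\qquad \chi_{ji}^t=\mathbf 1\{\langle w_j^t,x_i\rangle>0\},\qquad \alpha_j^t=s_ja_j^t.$$
We track the following quantities, all nondecreasing in $T$:
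$$r_{ji}^T=\sum_{t<T:\,i\in B_t}\theta_tp_i^t\chi_{ji}^t,\qquad \bar r_i^T=\frac1m\sum_jr_{ji}^T,\qquad Z^T=\sum_i\bar r_i^T,\qquad D^T=101\,m\delta Z^T.$$
Unrolling (1) gives
$$w_j^T=\tau\omega_j+\frac{s_j}{d\sqrt m}\sum_ic_{ji}^Tz_i,\qquad c_{ji}^T=\sum_{t<T:\,i\in B_t}(1+\beta+\dots+\beta^{T-1-t})\,\alpha_j^t\theta_tp_i^t\chi_{ji}^t. \tag{4}$$

Call $T$ *calm* if $|\alpha_j^t-1|\le1/(100\sqrt m)$ for all $j$ and all $t\le T$. Time $0$ is calm. If $T=0$ or $T-1$ is calm, then
$$\tfrac12r_{ji}^T\le c_{ji}^T\le101\,r_{ji}^T. \tag{5}$$

For any example $(x,y)$, put $\epsilon_j=s_jy$ and $G_j=\sqrt m\,\tau g_j(x)$, and define
$$q_j^T(z)=\frac1d\sum_ic_{ji}^T\langle z_i,z\rangle,\qquad \phi_j(q)=\epsilon_j\big[\sigma(G_j+\epsilon_jq)-\sigma(G_j)\big].$$
Each $\phi_j$ is nondecreasing and 1-Lipschitz, with $\phi_j(0)=0$. Since $\sqrt m\langle w_j^T,x\rangle=G_j+\epsilon_jq_j^T(z)$, the margin decomposes as
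$$yh^T(x)=y\tilde h^T(x)+\frac1m\sum_j\alpha_j^T\phi_j(q_j^T(z)),\qquad \tilde h^T(x)=\frac1{\sqrt m}\sum_ja_j^T\sigma(\tau g_j(x)). \tag{6}$$
At calm times, (T1) gives $|\tilde h^T(x_i)|\le H_i$. Separating the $i$th term of $q_j^T(z_i)$ and using (5), (T1) and (T2) also gives
$$\tfrac14r_{ji}^T-D^T\le q_j^T(z_i)\le202\,r_{ji}^T+D^T. \tag{7}$$

The first lemma says that a training margin is governed by the example's own weight.

**Lemma 2.** *At every calm time $t$ and for every $i$,*
$$\tfrac18\bar r_i^t-H_i-\theta_0-4D^t\ \le\ y_ih^t(x_i)\ \le\ H_i+404\,\bar r_i^t+2D^t.$$

**Proof.** The upper bound follows from (6), (7), $\phi_j(q)\le\max\{q,0\}$ and $\alpha_j^t\le2$.

For the lower bound, fix $j$ and write $r=r_{ji}^t$, $q=q_j^t(z_i)$ and $D=D^t$. We claim that
$$\phi_j(q)\ge r/4-\theta_0/4-2D.$$

- If $r=0$, then $q\ge-D$, so $\phi_j(q)\ge-D$.
- Suppose $r>0$ and $\epsilon_j=1$. At the first step that increased $r_{ji}$, the neuron was active and $r_{ji}$ was zero. By (7), $G_j>-D$. Hence $\phi_j(q)\ge q+\min\{G_j,0\}\ge r/4-2D$.
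- Suppose $r>0$ and $\epsilon_j=-1$. At the last step $t'<t$ that increased $r_{ji}$, the neuron was active and $r_{ji}^{t'}\ge r-\theta_0$. Thus $G_j>q_j^{t'}(z_i)\ge(r-\theta_0)/4-D$. Hence $\phi_j(q)\ge\min\{G_j,q\}\ge(r-\theta_0)/4-D$.

Multiply the claim by $\alpha_j^t\in[1/2,2]$, average over $j$ and apply (6). ∎

We now define the scale of a run. For $T\ge1$, let $\Theta^T$ be the sum of $\theta_t$ over the steps $t<T$ that begin an epoch. Put
$$\Lambda^T=\log(1+\Theta^T),\qquad K^T=\theta_0+\Lambda^T,\qquad K^0=0.$$

**Lemma 3.** *If $T-1$ is calm, then $Z^T\le42\,n\bar HK^T$.*

**Proof.** We drop the superscript $T$. Step sizes do not increase, so the values $\theta_t$ at the visits to any one example sum to at most $\Theta$.

Let $L_i=8(H_i+\theta_0+4D+\Lambda)$. If $t<T$ and $\bar r_i^t\ge L_i$, Lemma 2 gives $p_i^t\le e^{-\Lambda}$. One step adds at most $\theta_0$ to $\bar r_i$. Therefore
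$$\bar r_i\le L_i+\theta_0+\Theta e^{-\Lambda}\le L_i+K,$$
where we used $\Theta/(1+\Theta)\le\Lambda$. Summing over $i$ gives $Z\le8n\bar H+9nK+32nD$. By (3), $32nD\le Z/2$, so $Z\le16n\bar H+18nK$.

If $\Theta\ge1$, then $K\ge\log2$, and the claim follows since $\bar H\ge1$. If $\Theta<1$, we have directly $Z\le n\Theta\le2n\Lambda$. ∎

**Lemma 4.** *Every time of every run is calm.*

**Proof.** In mode (i), $\alpha_j^t=1$. In mode (ii), suppose that $T-1$ is calm. The limits on $\eta_0$ and $T$ give $K^T\le3d^{2/5}$, and (T1) gives $\bar H\le3\sqrt m$. By Lemma 3, $Z^T=O(n\sqrt m\,d^{2/5})$.

For $t<T$, (4), (5) and (T1) give $|\langle w_j^t,x_i\rangle|\le\sqrt m\,(2+202Z^T)$. Unrolling the update of $a_j$ yields
$$|a_j^T-s_j|\le\frac{100}{d\sqrt m}\sum_ir_{ji}^T\max_{t<T}|\langle w_j^t,x_i\rangle|\le\frac{100\,mZ^T(2+202Z^T)}{d}=O(m^2n^2d^{-1/5}).$$
By (3) this is $O(1/m)$, which is below $1/(100\sqrt m)$. So $T$ is calm, and induction completes the proof. ∎

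Let $H^*=12000$ and $c_1=e^{-H^*}/8$. An *anchor* is a strong example $i\in B_0$ with $H_i\le H^*$. Anchors receive weight of order $K^T$, whatever the step sizes.

**Lemma 5.** *Suppose $\bar H\le200$. Let $i$ be an anchor, and let $j$ satisfy $s_j=y_i$ and $g_j(x_i)>0$. Then $r_{ji}^T\ge c_1K^T$ for all $T$.*

**Proof.** The case $T=0$ is trivial, so let $T\ge1$. Lemma 3 gives $D^T=O(mn\delta)K^T$. By (3),
$$D^T\le c_1K^T/4. \tag{8}$$
Let $L^T=\sum_{t<T:\,i\in B_t}\theta_tp_i^t$, and note that $L^T\ge\bar r_i^T$. We first show that $L^T\ge c_1K^T$. We drop the superscript and use $1/(1+e^u)\ge e^{-u}/2$ for $u\ge0$.

*Case 1: $\theta_0\ge\Lambda$.* The first step alone gives $L\ge\theta_0e^{-H^*}/2\ge c_1K$.

*Case 2: $\theta_0<\Lambda$.* Now $K\le2\Lambda$, and $2D\le\Lambda/4$ by (8). If $404L>\Lambda/4$, then $L\ge c_1K$. Otherwise, Lemma 2 bounds every margin of example $i$ before time $T$ by $H^*+\Lambda/2$.

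The values $\theta_t$ at the visits to $i$ sum to at least $\theta_0$. They also sum to at least $\Theta-\theta_0$, because each visit uses a step at least as large as the first step of the next epoch. So they sum to at least $\Theta/2$. Since $\Theta=e^\Lambda-1$,
$$L\ge\tfrac14\Theta e^{-H^*-\Lambda/2}=\tfrac12e^{-H^*}\sinh(\Lambda/2)\ge\tfrac14e^{-H^*}\Lambda\ge c_1K.$$

It remains to show that neuron $j$ is always active on $x_i$. It is active at time $0$. If it is active at all times before $T$, then $r_{ji}^T=L^T\ge c_1K^T$. By (7) and (8), $q_j^T(z_i)\ge0$. Since $\epsilon_j=1$ and $G_j>0$, the neuron is active at time $T$. The lemma follows by induction. ∎

### B.2 Proof of Theorem 2

Let $\Pi$ be the orthogonal projection onto the span of $\omega_1,\dots,\omega_m$. We assume $\mathcal E_0$, $\mathcal E_1$ and four further events:

1. $\bar H\le200$.
2. $\sum_{i\in B_0}H_i\le200b$.
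3. $B_0$ contains at least $b/30$ strong examples of each label.
4. $\sqrt\rho\,\|\Pi v_{\rm w}\|\le0.01$.

Each has probability at least $0.99$. For the first two, use $\mathbb EH\le2$ and Markov's inequality. For the third, each count is binomial with mean $b/20$, and $b\ge C$. For the fourth, $\mathbb E[\rho\|\Pi v_{\rm w}\|^2]\le md^{-1/4}$.

All six events hold together with probability at least $0.9$, and none depends on the run. Events 2 and 3 give at least $b/60$ anchors of each label.

By (5) and Lemmas 3–5, every iterate has the form (4), with $\alpha_j\in[1/2,2]$ and $c_{ji}\ge0$. Moreover, for some $K\ge0$,
$$\frac1m\sum_{j,i}c_{ji}\le10^6nK,\qquad c_{ji}\ge\frac{c_1K}2\ \text{ for the pairs }(j,i)\text{ of Lemma 5}. \tag{9}$$
Weighted averages of the parameters inherit these properties, with the averaged $K$. Fix any network $h$ that has them, and let $\tilde h$ be as in (6).

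Consider a regular weak test example $(x,y)$. Let $U_j$ and $V_j$ be the sums of $c_{ji}$ over the strong and the weak training examples, respectively. By (T2),
$$q_j(z)\le\frac\rho d\Big(2\gamma^2V_j-\frac\gamma3U_j\Big).$$
Let $J=\{j:s_j=-y,\ g_j(x)>0\}$. For $u,u'\ge0$ we have $\phi_j(u'-u)\le u'+\phi_j(-u)$. Here $\phi_j(-u)\le0$ for all $j$, and $\phi_j(-u)=-u$ for $j\in J$. Thus (6) gives
$$\frac d\rho\big(yh(x)-y\tilde h(x)\big)\le\frac{4\gamma^2}m\sum_jV_j-\frac\gamma{6m}\sum_{j\in J}U_j.$$
By (T3), each anchor with label $-y$ has at least $0.124m$ neurons in $J$ to which Lemma 5 applies. By (9), the right-hand side is at most
$$\gamma K\Big(4\cdot10^6\,\gamma n-\frac{0.124\,c_1b}{720}\Big).$$
For a small enough absolute constant $c_0$, this is nonpositive whenever $\gamma n\le c_0b$. So $yh(x)\le y\tilde h(x)$ on every regular weak example.

Finally, $\tilde h(x)$ depends on $x$ only through $\Pi x$. For a weak example with label $y$, the law of $\Pi x$ is $\mathcal N(y\sqrt\rho\,\Pi v_{\rm w},\Pi)$. By Pinsker's inequality and event 4, the laws for the two labels are within $0.01$ in total variation. Every function of $\Pi x$ therefore has error at least $0.495$ on weak examples. We conclude that
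$$\mathrm{err}(h)\ge0.9\cdot0.495-0.01>0.43.\qquad∎$$

### B.3 Proof of Theorem 1

Let $\kappa=\eta_t\rho=25\log n/\gamma$. By (3), $21\kappa\le0.001\sqrt m$, and the pass obeys the limits of mode (ii).

Assume $\mathcal E_0$ and that $H_i\le9\log n$ for all $i$. By Lemma 1 with $u=\sqrt{32\log n}$, this fails with probability at most $1/n$. All times are calm by Lemma 4.

Write $t(i)$ for the step that visits example $i$, and $p_i,\chi_{ji}$ for the values at that step. Define
$$U^t=\frac1b\sum_{i\text{ strong},\ t(i)<t}p_i,\qquad V^t=\frac\gamma b\sum_{i\text{ weak},\ t(i)<t}p_i.$$
We show by induction that $U^t,V^t\le10$. Suppose this holds up to time $t$, and let $k\in B_t$. Example $k$ has not been visited before, so
$$q_j^t(z_k)=\frac\kappa b\sum_{i:\,t(i)<t}\alpha_j^{t(i)}p_i\chi_{ji}\frac{\langle z_i,z_k\rangle}\rho.$$
By (T2), $|q_j^t(z_k)|\le1.04\,\kappa(U^t+V^t)\le0.001\sqrt m$.

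Write $\phi_j(q_j^t(z_k))=\psi_jq_j^t(z_k)$ with $\psi_j\in[0,1]$. By (T1), for all but $0.002m$ neurons we may take $\psi_j=\chi_{jk}=\mathbf 1\{g_j(x_k)>0\}$. The same argument applied at every earlier visit. By (T3), $\frac1m\sum_j\psi_j\chi_{ji}\in[0.244,0.256]$ for each earlier example $i$.

Since all $\alpha_j$ lie in $[0.99,1.01]$, (6) and (T2) give
$$y_kh^t(x_k)\ge-H_k+\frac\kappa b\sum_{i:\,t(i)<t}N_{ik}\,p_i\langle v_i,v_k\rangle\qquad\text{for some }N_{ik}\in[0.23,0.27].$$
Consequently,
$$y_kh^t(x_k)\ge-H_k+\begin{cases}\kappa\,(0.23\,U^t-0.135\,V^t)&\text{if }k\text{ is strong},\\ \kappa\gamma\,(0.23\,V^t-0.135\,U^t)&\text{if }k\text{ is weak}.\end{cases}$$

If $U^t\ge8$, each strong example in the batch has margin at least $0.49\kappa-9\log n\ge\log n$, and so $p_k\le1/n$. One step increases $U$ by at most $1$, and all steps taken after $U$ reaches $8$ add at most $1$ in total. Thus $U^{t+1}\le10$. The same argument gives $V^{t+1}\le10$, since $0.49\kappa\gamma\ge10\log n$. This completes the induction.

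It follows that $\sum_ip_i\le20b/\gamma$. An example misclassified at its visit has $p_i\ge1/2$, so there are at most $40b/\gamma$ such examples. Each batch $B_t$ is independent of $h^t$. Hence $\mathbb E[\mathrm{err}(\hat h)]$ equals the expected fraction of examples misclassified at their visit, which is at most
$$\frac{40b}{\gamma n}+\frac1n\le\frac{41b}{\gamma n}.\qquad∎$$

## C Missing Proofs from Section 4

### C.1 Proof of Theorem 3

Assume $\mathcal E_0$, $\mathcal E_1$, and that each label has at least $n/30$ strong examples. This has probability at least $0.9$. Let $X$ have rows $x_i^\top/\sqrt d$. Then $\|XX^\top-I\|\le\varepsilon_0:=n\delta$. Put $\varepsilon_1=\sqrt{6\varepsilon_0}$.

**Optimality conditions.** We use the convex view of Bengio et al. (2005). Write a minimizer as
$$h(x)=\sum_js_jM_j\,\sigma(\langle u_j,x\rangle/\sqrt d),\qquad\|u_j\|=1,\quad M_j>0.$$
In this proof $s_j$ is the sign of $a_j$, and zero neurons are omitted. If none remain, the error is $1$.

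By rescaling each pair $(a_j,w_j)$, we see that $h$ minimizes $F_S+\lambda'\sum_jM_j$, where $\lambda'=\lambda\sqrt{m/d}$. By Carathéodory's theorem, any network can be reduced to $n+1\le m$ neurons with the same training outputs and the same $\sum_jM_j$. So $h$ is optimal among networks of all widths.

Let $p_i=1/(1+e^{y_ih(x_i)})$ and $\Psi_s(u)=s\sum_ip_iy_i\sigma((Xu)_i)$. Adding a small neuron shows that $\Psi_s(u)\le n\lambda'$ for every sign $s$ and unit vector $u$. Varying $M_j$ shows that $\Psi_{s_j}(u_j)=n\lambda'>0$. Thus $u_j$ maximizes $\Psi_{s_j}$ on the sphere. By homogeneity, it lies in the row span of $X$.

**Neurons of the same sign nearly coincide.** Let $\pi^s\in\mathbb R^n$ be the unit vector proportional to $(p_i\mathbf 1\{y_i=s\})_i$. Take a neuron of sign $s$ and let $P=Xu_j$.

The unit vector $u'$ proportional to $X^\top(XX^\top)^{-1}\pi^s$ has $Xu'=\nu\pi^s$ with $\nu\ge1-\varepsilon_0$. Examples of label $-s$ contribute nonpositively to $\Psi_s$. Hence $\Psi_s(u_j)\ge\Psi_s(u')$ implies $\langle\pi^s,\sigma(P)\rangle\ge1-\varepsilon_0$. It follows that
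$$\|\sigma(P)-\pi^s\|^2+\|\sigma(-P)\|^2=\|P\|^2+1-2\langle\pi^s,\sigma(P)\rangle\le3\varepsilon_0.$$
So both $P$ and $\sigma(P)$ are within $\varepsilon_1$ of $\pi^s$.

**The weights are nearly equal.** Now let $s$ be a sign with the larger total mass $M=\sum_{j:s_j=s}M_j$, and let $\mathcal I=\{i:y_i=s\}$. For $i\in\mathcal I$,
$$|y_ih(x_i)-M\pi_i^s|\le2M\varepsilon_1.$$
Suppose $\pi_i^s>\pi_k^s+4\varepsilon_1$ for some $i,k\in\mathcal I$. Then $i$ has the larger margin, so $p_i<p_k$, a contradiction. Thus each $\pi_i^s$ with $i\in\mathcal I$ is within $4\varepsilon_1$ of $|\mathcal I|^{-1/2}$.

For a neuron of sign $s$, write $u_j=X^\top c$ with $c=(XX^\top)^{-1}P$. Then $\|c-P\|\le3\varepsilon_0\le\varepsilon_1$. So each $c_i$ is within $6\varepsilon_1$ of $|\mathcal I|^{-1/2}\mathbf 1\{i\in\mathcal I\}$.

**Test error.** For a regular weak example with label $s$, (T2) and $\gamma\le1/100$ give
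$$\frac{\sqrt d}\rho\langle u_j,x\rangle\le\frac{1.02\gamma^2n-0.49\gamma n/30}{\sqrt{|\mathcal I|}}+12n\varepsilon_1\le-0.006\gamma\sqrt n+12n\varepsilon_1<0.$$
The last inequality uses (3). All neurons of sign $s$ are therefore inactive on $x$, and $sh(x)\le0$. Such examples have probability at least $0.45-0.01$. ∎

### C.2 Proof of Theorem 4

**Part (a).** The covariance of $x$ is $\Sigma=I+\mu\mu^\top$, and the optimum is $w^*=\mu/(1+\sqrt d)$. Split $\Delta=w-w^*$ into components parallel and orthogonal to $\mu$. Then
$$F(w)-\min F=P+Q,\qquad P=(1+\sqrt d)\|\Delta_\parallel\|^2,\quad Q=\|\Delta_\perp\|^2.$$
Initially $F=1$, $P\le1$ and $Q=0$.

A step replaces $\Delta$ by $\Delta-2\eta rx$, where $r=\langle w,x\rangle-y$. Given $w$, we have $\mathbb E[rx]=\Sigma\Delta$. Cauchy–Schwarz and the Gaussian fourth moment give $\mathbb E[r^2\langle x,e\rangle^2]\le3F(w)\,e^\top\Sigma e$ for every vector $e$.

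Put $\kappa=2\eta(1+\sqrt d)=\log n/(2n)$. Using $d\le(1+\sqrt d)^2$, we obtain
$$\mathbb EP_{t+1}\le(1-2\kappa)\mathbb EP_t+3\kappa^2\mathbb EF_t,\qquad\mathbb EQ_{t+1}\le\mathbb EQ_t+3\kappa^2\mathbb EF_t.$$
Adding these inequalities gives $\mathbb EF_t\le e^{6\kappa^2n}\le3$ for $t\le n$. Unrolling them then gives
$$\mathbb E[P_n+Q_n]\le e^{-2\kappa n}+18\kappa^2n\le\frac{1+5\log^2n}{n}.$$

**An inequality for all learners.** Let $\zeta=2n/\sqrt d$. Let $\mathcal G$ be any event determined by $S$ and by randomness independent of $(\mu,S)$. We claim that
$$\mathbb E[F(\hat w)]\ge\Pr(\mathcal G)-2\zeta\Big(1+\sqrt{\mathbb E[F_S(\hat w)\mathbf 1_{\mathcal G}]}\Big). \tag{10}$$
We may assume that the left-hand side is finite, so that $\mathbb E\|\hat w\|^2<\infty$.

Let $G=\sum_iy_ix_i$. The posterior density of $\mu$ on its sphere is proportional to $e^{\langle\mu,G\rangle}$. The cosine $u$ of the angle between $\mu$ and $G$ thus has density proportional to $(1-u^2)^{(d-3)/2}e^{au}$, where $a=d^{1/4}\|G\|$. Integration by parts gives
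$$(d-1)\,\mathbb E[u\mid S]=a\,\mathbb E[1-u^2\mid S]\in[0,a].$$
By symmetry around $G$, we get $\mathbb E[\mu\mid S]=c_SG$ with $0\le c_S\le\sqrt d/(d-1)\le\zeta/n$.

Let $Y^2=\frac1n\sum_iy_i^2$. By Cauchy–Schwarz, $\langle\hat w,G\rangle/n\le Y^2+Y\sqrt{F_S(\hat w)}$. Since $\mathbb EY^2=1$, a second application gives
$$\mathbb E[\langle\hat w,\mu\rangle\mathbf 1_{\mathcal G}]\le\zeta\Big(1+\sqrt{\mathbb E[F_S(\hat w)\mathbf 1_{\mathcal G}]}\Big).$$
Now (10) follows from $F(\hat w)\ge(1-2\langle\hat w,\mu\rangle)\mathbf 1_{\mathcal G}$.

**Part (b).** Apply (10) with $\mathcal G$ the whole space and rearrange.

**Part (c).** We may assume $\zeta\le1$ and $\mathbb E[F(\hat w)]\le1$, since otherwise there is nothing to prove. In particular, $\mathbb E\|\hat w\|^2\le1$.

Let $k=\lfloor\zeta^{-2/3}\rfloor$. Repeat the whole experiment independently $k$ times, each time with a new $\mu$. Call the outputs $\hat\vartheta_1,\dots,\hat\vartheta_k$, with predictors $\hat w_l=w(\hat\vartheta_l)$. Define
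$$\mathcal G=\Big\{\min_lR(\hat\vartheta_l)\le R(\hat\vartheta)\le\max_lR(\hat\vartheta_l)\Big\}.$$
By exchangeability, $\Pr(\mathcal G)\ge1-2/(k+1)$.

On $\mathcal G$, whatever the sign of $\lambda$, some $l$ has $\lambda R(\hat\vartheta_l)\le\lambda R(\hat\vartheta)$. Optimality of $\hat\vartheta$ then gives $F_S(\hat w)\le F_S(\hat w_l)$. Each $\hat w_l$ is independent of $(\mu,S)$, so
$$\mathbb E[F_S(\hat w_l)]=1+(1+d^{-1/2})\,\mathbb E\|\hat w_l\|^2\le3.$$
Hence $\mathbb E[F_S(\hat w)\mathbf 1_{\mathcal G}]\le3k$. By (10),
$$\mathbb E[F(\hat w)]\ge1-\frac2{k+1}-2\zeta\big(1+\sqrt{3k}\big)\ge1-(4+2\sqrt3)\,\zeta^{2/3}\ge1-12\Big(\frac n{\sqrt d}\Big)^{2/3}.\qquad∎$$
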